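\documentclass[12pt,titlepage]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\qed}{\mbox{{\bf Q.E.D.}}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tom}{\rightsquigarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}

\title{A Short Road to Local Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
  A change of metric shifts a density estimator and leaves its noise
  alone. Rodr\'{\i}guez showed that, for double smoothing estimators
  with radial kernels, the metric with the least asymptotic mean
  square error at a point is determined by the Hessian of the density.
  We give a short, self-contained proof. The estimator is compared
  with the same formula evaluated on uniform random numbers. After
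  scaling, the two differ asymptotically by a constant, so neither a
  central limit theorem nor a formula for the variance is needed. The
  constant is then minimized by a one-line comparison of volumes. The
  argument treats all bounded radial kernels at once, needs no tail
  conditions, and shows that the Hessian metrics are best among all
  norms, including those that do not come from an inner product.
\end{abstract}

\section{Introduction}

Nearest neighbor methods estimate a density $f$ at a point $z$ from the
observations that fall close to $z$, and the statistician is free to
decide what close means. The main result of Rodr\'{\i}guez
\cite[theorems 9 and 11]{rodriguez00} identifies the best decision for
a large class of estimators. Where the Hessian of $f$ is definite,
distances should be measured with the Hessian itself. Where it is
indefinite, a metric built from its eigenvalues removes the leading
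bias altogether.

The proof in \cite{rodriguez00} has four stages. A central limit
theorem, with explicit mean and variance, is quoted from the technical
report \cite{rodriguez86}. The moments are then taken to converge, which
a central limit theorem alone does not guarantee. Next, a problem over
matrices of determinant one is solved. Finally, the calculation is
repeated for general kernels.

The proof given here has two steps. The first
(theorem~\ref{th:mse}) says that
\begin{center}
  {\em the norm moves the estimator by a constant.}
\end{center}
It replaces the first, second and fourth stages. The second
(theorem~\ref{th:geom}) finds the norm that makes the constant smallest.
No result of \cite{rodriguez00} or \cite{rodriguez86} is assumed.

\subsection{Where the Ideas Come From}

The optimal quadratic metric for the plain $k$-nearest neighbor (knn)
estimator goes back to Fukunaga and Hostetler \cite{fukunaga73}. For
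kernel estimators with a deterministic bandwidth matrix see Terrell and
Scott \cite{terrell92} and the account in \cite[section 4]{klebanov18}.
The shortest earlier solution of the matrix problem that I know writes
the bias as a trace, using the second moments of the ball, and applies
the inequality of arithmetic and geometric means to the eigenvalues.
That is already brief. The line (\ref{eq:layer}) below needs none of
these ingredients, and it gives the bound, the constant and the case of
equality together. The idea behind it is the classical bathtub principle
\cite[theorems 1.13 and 1.14]{lieb01}, a form of which is also lemma 1
of \cite{rodriguez00}.

The larger saving is in the probability. Conditioning on the $k$th
distance is familiar from Mack and Rosenblatt \cite{mack79}, who treat
kernels without weights. The passage to uniform order statistics is
standard, and is used for weights without kernels in
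\cite{biau11,biau15}. What I add is to use these two devices to couple
the whole estimator to one that involves neither $f$ nor the norm. The
common noise then cancels from every comparison and never has to be
identified. I have not seen the report \cite{rodriguez86}.

\section{Estimating Densities from Volumes}

Let $x_{1},\ldots,x_{n}$ be independent with density $f$ on $\R^{p}$.
Write $\lambda$ for Lebesgue measure, $|x|$ for euclidean length and
$\beta$ for the volume of the euclidean unit ball.

\begin{assume}
\label{as:f}
The density $f$ is $\mathcal{C}^{2}$ near $z$, $f(z)>0$, and its Hessian
$H$ at $z$ is nonsingular.
\end{assume}

\subsection{Double Smoothing Estimators}

Fix any norm $\|\cdot\|$ on $\R^{p}$. Let $\lambda_{i}$ be the volume of
the ball about $z$ that reaches the $i$th nearest observation. A radial
kernel can be written as $K(x)=\kappa(\|x\|^{p})$, and the double
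smoother of \cite{rodriguez00} is then a function of these volumes,
\begin{equation}
  \label{eq:fn}
  f_{n}(z)=\frac{\frac{1}{n}\sum_{i=1}^{k}\kappa(\lambda_{i}/\lambda_{k})}
  {\frac{1}{cb}\sum_{i=1}^{\ell}\omega_{i}\lambda_{i}},
  \qquad
  \omega_{i}=\omega\left(\left(\tfrac{i-1}{\ell},\tfrac{i}{\ell}\right]\right).
\end{equation}

\begin{assume}
\label{as:K}
The function $\kappa\ge 0$ is bounded, Borel, zero outside $[0,1]$, and
$\int_{0}^{1}\kappa=1$. The weight $\omega$ is a probability measure on
$(0,1]$ with mean $c$. The number $b\ge 1$ is fixed, $\ell=bk$ is an
integer, and $n^{-4/(p+4)}k\to a$ for some $a>0$.
\end{assume}
In \cite{rodriguez00} $\omega$ has a density. Allowing atoms brings in
the plain knn, which has $\kappa=1$ on $[0,1]$, $b=1$, and all the mass
of $\omega$ at $1$.

\subsection{The Norms}

Multiplying the norm by a constant does not alter (\ref{eq:fn}), so we
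always take its unit ball $S$ to have volume $\beta$. For the norms
$\|x\|_{A}=|Ax|$ considered in \cite{rodriguez00}, with unit balls
$S_{A}$, this says $|\det A|=1$. Define
\begin{equation}
  \label{eq:Delta}
  q(x)=x^{T}Hx,\qquad \Delta=\int_{S}q(x)\,dx .
\end{equation}

\section{The Error as $n\rightarrow\infty$}

We show that the norm affects the asymptotic error only through
$\Delta$. Put $s=2/p$ and
\[
  \alpha=\lim\sqrt{k}\,(k/n)^{s}=a^{1/2+s},\qquad
  \theta=\frac{\Delta}{2(\beta f(z))^{1+s}} .
\]

\subsection{Reduction to One Dimension}

Let $F$ be the distribution function of $\beta f(z)\|x_{1}-z\|^{p}$. It
is continuous, since spheres are null sets, and positive on
$(0,\infty)$. The numbers $V_{i}=f(z)\lambda_{i}$ are the order
statistics of a sample of size $n$ from $F$. Hence the $U_{i}=F(V_{i})$
are uniform order statistics. We have $f_{n}(z)/f(z)=N/D$, where
\begin{equation}
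  \label{eq:ND}
  N=\frac{1}{k}\sum_{i=1}^{k}\kappa(V_{i}/V_{k}),\qquad
  D=\frac{n}{c\ell}\sum_{i=1}^{\ell}\omega_{i}V_{i}.
\end{equation}
Let $N_{0}$ and $D_{0}$ be the same expressions with $U$ in place of
$V$, and let
\[
  W_{n}=\sqrt{k}\,(N_{0}-D_{0}).
\]
{\em The law of $W_{n}$ depends neither on $f$ nor on the norm.}

\begin{lemma}
\label{lm:F}
$F$ is Lipschitz near $0$ and, as $v\downarrow 0$,
\[
  F(v)=v\,(1+\theta v^{s}+o(v^{s})),\qquad
  F'(v)=1+(1+s)\theta v^{s}+o(v^{s})\quad\mbox{a.e.}
\]
\end{lemma}
{\bf Proof:} Integrate
$f(z+x)=f(z)+\nabla f(z)\cdot x+\frac{1}{2}q(x)+o(\|x\|^{2})$ over the
shell $w<\beta f(z)\|x\|^{p}\le v$. The linear term drops out by
symmetry, and $\int_{tS}q=t^{p+2}\Delta$. Uniformly in $0\le w<v$ this
gives
\[
  F(v)-F(w)=(v-w)(1+o(v^{s}))+\theta\,(v^{1+s}-w^{1+s}).
\]
So $F$ is Lipschitz near $0$. Now take $w=0$, or let $w\uparrow v$.
\qed

\subsection{Some Classic Facts About Uniform Samples}

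Say that $X_{n}$ has {\em bounded moments} if
$\limsup E|X_{n}|^{r}<\infty$ for every $r\ge 1$. For a constant $x$,
write $X_{n}\tom x$ if $E|X_{n}-x|^{r}\to 0$ for every $r\ge 1$. This
is the same as bounded moments together with convergence in probability,
so it is preserved by sums and products.

We use the Marcinkiewicz--Zygmund inequality
\cite[section 10.3]{chow97}: for iid $\zeta_{i}$ and $r\ge 2$,
\begin{equation}
  \label{eq:MZ}
  E\Big|\sum_{i=1}^{j}(\zeta_{i}-E\zeta_{i})\Big|^{r}
  \le C_{r}\,j^{r/2}E|\zeta_{1}|^{r}.
\end{equation}
We also use two textbook properties of order statistics
\cite[chapter 2]{david03}.
\begin{enumerate}
\item[(i)] Given $V_{k},\ldots,V_{n}$ with $V_{k}=v$, the ratios
  $V_{i}/V_{k}$, $i<k$, are an ordered iid sample from
  $F_{v}(t)=F(vt)/F(v)$, $0\le t\le 1$. In particular the ratios
  $U_{i}/U_{k}=F_{v}(V_{i}/V_{k})$ are an ordered uniform sample.
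\item[(ii)] $U_{i}$ has the Beta$(i,n+1-i)$ law. It can be realized as
  $\Gamma_{i}/\Gamma_{n+1}$, where the $\Gamma_{j}$ are partial sums of
  iid standard exponentials, and this ratio is independent of
  $\Gamma_{n+1}$.
\end{enumerate}
Put $Y(u)=nU_{\lceil\ell u\rceil}/\ell$ for $0<u\le 1$, so that
$D_{0}=c^{-1}\int Y\,d\omega$. By (ii),
$(n+1)U_{i}=E(\Gamma_{i}\,|\,U_{i})$. Jensen's inequality and
(\ref{eq:MZ}) give $E|(n+1)U_{i}-i|^{r}=O(i^{r/2})$. Thus, uniformly in
$u$,
\begin{equation}
  \label{eq:Y}
  E|Y(u)-u|^{r}=O(k^{-r/2}),\qquad EY(u)=u+O(1/k).
\end{equation}
In particular $\sqrt{k}\,U_{k}^{s}\tom\alpha$ and
$\sqrt{k}\,U_{\ell}^{s}\tom\alpha b^{s}$, and so $V_{\ell}\to 0$ in
probability.

\begin{lemma}
\label{lm:W}
$W_{n}$ has bounded moments, $EW_{n}\to 0$, and $1/D_{0}\tom 1$.
\end{lemma}
{\bf Proof:} Both $\sqrt{k}(N_{0}-1)$ and $\sqrt{k}(D_{0}-1)$ have
bounded moments and means $O(k^{-1/2})$. For the first use (i) and
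(\ref{eq:MZ}). For the second integrate (\ref{eq:Y}) against $\omega$.
It remains to bound the moments of $1/D_{0}$. Since $\omega$ has mean
$c$ we have $\omega([c,1])>0$, and $cD_{0}\ge\omega([c,1])\,Y(c)$. The
Beta integral gives $EU_{j}^{-r}\le(n/(j-r))^{r}$ for integers $r<j$.
Taking $j=\lceil\ell c\rceil$ shows that $1/Y(c)$ has bounded moments.
\qed

\subsection{Asymptotic Mean Square Errors}

The following constants do not depend on the norm:
\[
  \gamma_{1}=(1+s)\int_{0}^{1}t^{s}\kappa(t)\,dt-1,\qquad
  \gamma_{2}=\frac{b^{s}}{c}\int u^{1+s}d\omega(u),\qquad
  C=\frac{(\gamma_{1}+\gamma_{2})^{2}}{4\beta^{2}(\beta f(z))^{2s}}.
\]

\begin{theorem}
\label{th:mse}
Under assumptions \ref{as:f} and \ref{as:K}, for every norm,
\begin{equation}
  \label{eq:shift}
  \sqrt{k}\left(\frac{f_{n}(z)}{f(z)}-1\right)-W_{n}
  \ \tom\ \alpha\theta(\gamma_{1}+\gamma_{2}).
\end{equation}
Consequently,
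\begin{equation}
  \label{eq:mse}
  n^{4/(p+4)}E|f_{n}(z)-f(z)|^{2}
  =\frac{f^{2}(z)}{a}\,EW_{n}^{2}+C\,a^{4/p}\Delta^{2}+o(1).
\end{equation}
\end{theorem}
{\bf Proof:} The left side of (\ref{eq:shift}) equals
\begin{equation}
  \label{eq:split}
  \sqrt{k}\left(\frac{D_{0}}{D}-1\right)
  +\frac{\sqrt{k}\,(N-N_{0})}{D}
  +W_{n}\left(\frac{1}{D}-1\right).
\end{equation}

{\em The volume.} Write $F(v)-v=vF(v)^{s}\eta(v)$. By lemma~\ref{lm:F},
$\eta(0+)=\theta$. Away from $0$ both $v$ and $F(v)$ are bounded below,
so $\eta$ is bounded on $(0,\infty)$. The first term of
(\ref{eq:split}) is the weighted average
\[
  \frac{\sum_{i}\omega_{i}V_{i}\cdot\sqrt{k}\,U_{i}^{s}\eta(V_{i})}
       {\sum_{i}\omega_{i}V_{i}} .
\]
Its absolute value is at most $\sqrt{k}\,U_{\ell}^{s}\sup|\eta|$, so it
has bounded moments. Since $V_{\ell}\to 0$, we have
$\eta(V_{i})\to\theta$ and $V_{i}/U_{i}\to 1$ in probability, uniformly
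in $i\le\ell$. The average therefore equals
\[
  (\theta+o_{P}(1))\,\sqrt{k}\,(\ell/n)^{s}\,
  \frac{\int Y^{1+s}d\omega}{\int Y\,d\omega},
\]
and by (\ref{eq:Y}) it $\tom\alpha\theta\gamma_{2}$. In particular
$D_{0}/D\tom 1$. By lemma~\ref{lm:W}, $1/D\tom 1$ and the third term of
(\ref{eq:split}) $\tom 0$.

{\em The mass.} By (i), given $V_{k}=v$, the variable $k(N-N_{0})$ is a
sum of $k-1$ independent copies of
\[
  \zeta_{v}=\kappa(T)-\kappa(F_{v}(T)),
\]
where $T$ has distribution function $F_{v}$ and $F_{v}(T)$ is uniform.
By lemma~\ref{lm:F}, for small $v$ the density of $T$ is
\[
  F_{v}'(t)=1+\theta v^{s}\left((1+s)t^{s}-1\right)+o(v^{s}),
\]
uniformly in $t$. Integrating against $\kappa$ gives
$E\zeta_{v}=F(v)^{s}\eta_{1}(v)$ with $\eta_{1}(0+)=\theta\gamma_{1}$,
and $\eta_{1}$ is bounded on $(0,\infty)$ because $\kappa$ is bounded.
Hence
\[
  \sqrt{k}\,E(N-N_{0}\,|\,V_{k})
  =\frac{k-1}{k}\,\sqrt{k}\,U_{k}^{s}\,\eta_{1}(V_{k})
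  \ \tom\ \alpha\theta\gamma_{1}.
\]
Moreover $\delta(v)=E|\zeta_{v}|\to 0$ as $v\to 0$. If $\kappa$ is
continuous on $[0,1]$ this holds because $F_{v}(t)\to t$ uniformly. The
general case follows by approximating $\kappa$ in $L^{1}[0,1]$, since
$F_{v}'\le 2$ for small $v$. As $|\zeta_{v}|\le\sup\kappa$, inequality
(\ref{eq:MZ}) applied conditionally gives, for $r\ge 2$,
\[
  k^{r/2}E\left|N-N_{0}-E(N-N_{0}\,|\,V_{k})\right|^{r}
  =O\left(E\delta(V_{k})\right)\to 0
\]
by bounded convergence. So the second term of (\ref{eq:split})
$\tom\alpha\theta\gamma_{1}$, and (\ref{eq:shift}) is proved.

For (\ref{eq:mse}), move $W_{n}$ to the right side of (\ref{eq:shift}),
square, and take expectations. The cross terms tend to zero by
lemma~\ref{lm:W}. Then multiply by
$f^{2}(z)\,n^{4/(p+4)}/k\to f^{2}(z)/a$. \qed

\section{Choosing the Optimal Norm}

\subsection{The Uniform Kernel}

For the uniform kernel $\gamma_{1}=0$ and $\gamma_{2}>0$, so $C>0$. By
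(\ref{eq:mse}) its best norms are exactly those that minimize
$\Delta^{2}$. To describe them, write
\[
  H=M^{T}\diag(\xi_{1},\ldots,\xi_{m},-\xi_{m+1},\ldots,-\xi_{p})\,M,
\]
with all $\xi_{j}>0$ and $M$ a rotation. Let $A_{*}$ be the positive
multiple, with determinant one, of
\[
\begin{array}{ll}
  \diag\left(\sqrt{\xi_{1}},\ldots,\sqrt{\xi_{p}}\right)M
     & \mbox{if $H$ is definite,}\\[6pt]
  \diag\left(\sqrt{\frac{\xi_{1}}{p-m}},\ldots,\sqrt{\frac{\xi_{m}}{p-m}},
     \sqrt{\frac{\xi_{m+1}}{m}},\ldots,\sqrt{\frac{\xi_{p}}{m}}\right)M
     & \mbox{if $H$ is indefinite.}
\end{array}
\]
These are the matrices of \cite{rodriguez00}.

\begin{theorem}
\label{th:geom}
If $H$ is indefinite, then $\Delta=0$ for $S=S_{A_{*}}$. If $H$ is
definite, then every unit ball $S$ of volume $\beta$ satisfies
\begin{equation}
  \label{eq:bound}
  |\Delta|\ \ge\ \frac{\beta}{p+2}\,p\,|\det H|^{1/p},
\end{equation}
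with equality if and only if $S=S_{A_{*}}$.
\end{theorem}
{\bf Proof:} Let $H$ be indefinite. In the coordinates $y=A_{*}x$ the
set $S_{A_{*}}$ is the euclidean ball and $q$ is a multiple of
$\sum_{i\le m<j}(y_{i}^{2}-y_{j}^{2})$. Each term integrates to zero by
symmetry.

Let $H$ be definite, say positive, and put $d=|\det H|^{1/p}$. Then
$q(x)=d\,|A_{*}x|^{2}$, so $\{q\le t\}$ has volume $\beta(t/d)^{p/2}$.
Therefore
\begin{equation}
  \label{eq:layer}
  \Delta=\int_{0}^{\infty}\lambda(S\cap\{q>t\})\,dt
  \ \ge\ \int_{0}^{d}\left(\beta-\beta(t/d)^{p/2}\right)dt
  =\frac{\beta\,p\,d}{p+2}.
\end{equation}
Equality holds for $S=\{q\le d\}=S_{A_{*}}$. Conversely, equality forces
the range $t>d$ to contribute nothing, so $S\subset S_{A_{*}}$ up to a
null set. These convex bodies have the same volume, so they coincide.
\qed

\medskip
For $S=S_{A}$ this is theorem 9 of \cite{rodriguez00}, with two slips in
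its statement repaired. The factor $\beta/(p+2)$ is printed there as
$2^{p}\pi/(p+3)$, which for $p=1$ and $H=1$ would assert
$2/3\ge\pi/2$. Also, equality determines the metric $A^{T}A$, so it
gives $A=A_{*}$ only up to a rotation on the left.

\subsection{Best Norm for Every Radial Kernel}

Let $\Delta_{*}^{2}$ be the least value of $\Delta^{2}$, as given by
theorem~\ref{th:geom}. The main result, which contains theorem 11 of
\cite{rodriguez00}, is now a subtraction.

\begin{theorem}
\label{th:main}
Under assumptions \ref{as:f} and \ref{as:K}, let $f_{n}$ be the
estimator (\ref{eq:fn}) for an arbitrary norm. Let $f_{n}^{*}$ be the
same estimator for $\|\cdot\|_{A_{*}}$, or for any other norm that is
best for the uniform kernel. Then
\[
  \lim_{n\to\infty}n^{4/(p+4)}
  \left(E|f_{n}(z)-f(z)|^{2}-E|f_{n}^{*}(z)-f(z)|^{2}\right)
  =C\,a^{4/p}\left(\Delta^{2}-\Delta_{*}^{2}\right)\ \ge\ 0 .
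\]
If $H$ is definite and $C>0$, the limit is zero only for
$S=S_{A_{*}}$.
\end{theorem}
{\bf Proof:} Write (\ref{eq:mse}) for the two norms and subtract. The
term $EW_{n}^{2}$ cancels, and theorem~\ref{th:geom} applies. \qed

\medskip
The inequality holds for every $a$, so it persists when each estimator
is given its own best $a$. If $C=0$ all norms tie.

The same norms are best for the kernel estimator with deterministic
bandwidth $\mu\to 0$. With $h=\beta f(z)\mu^{p}$, that estimator divided
by $f(z)$ is the iid average $(nh)^{-1}\sum_{i\le n}\kappa(V_{i}/h)$. By
lemma~\ref{lm:F} its bias is $(1+\gamma_{1})\theta h^{s}+o(h^{s})$ and
its variance is asymptotic to $(nh)^{-1}\int\kappa^{2}$.

\section{Asymptotic Relative Efficiencies}

The proof of the main theorem is complete. To say how much is gained by
the best norm it is useful to know that the cancelled term has a
positive limit, and we record it here. Let $\Omega(y)=\omega((y,1])$.

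\begin{theorem}
\label{th:var}
Under assumption \ref{as:K},
\[
  EW_{n}^{2}\to\sigma^{2}=\int_{0}^{b}
  \left(\kappa(t)-1_{[0,1]}(t)+\frac{\Omega(t/b)}{cb}\right)^{2}dt
  \ \ge\ \frac{1}{b}.
\]
\end{theorem}
{\bf Proof:} By (i), $k\,\var(N_{0})\to\int_{0}^{1}(\kappa-1)^{2}$. The
standard formula $\cov(U_{i},U_{j})=i(n+1-j)/((n+1)^{2}(n+2))$ for
$i\le j$ \cite[chapter 3]{david03} gives
\[
  k\,\var(D_{0})\to\frac{1}{c^{2}b}\iint\min(u,u')\,d\omega(u)\,d\omega(u')
  =\frac{1}{c^{2}b}\int_{0}^{1}\Omega^{2}.
\]
Let $g(t)=\int_{0}^{\min(t,1)}(\kappa-1)$, which vanishes at $0$ and on
$[1,\infty)$. Take iid uniform $T_{1},\ldots,T_{k-1}$ with order
statistics $T_{(i)}$. Integration by parts in each $T_{j}$ gives
$\cov(\sum_{j}\kappa(T_{j}),T_{(i)})=-Eg(T_{(i)})$. By (i) and
$EU_{k}=k/(n+1)$, it follows that
$\cov(N_{0},U_{i})=-Eg(U_{i}/U_{k})/(n+1)$, both sides being zero for
$i\ge k$. Hence, by (\ref{eq:Y}) and bounded convergence,
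\[
  -k\,\cov(N_{0},D_{0})\to\frac{1}{cb}\int g(bu)\,d\omega(u)
  =\int_{0}^{1}(\kappa(t)-1)\frac{\Omega(t/b)}{cb}\,dt .
\]
These three limits and $EW_{n}\to 0$ give $\sigma^{2}$. The function
being squared has integral $1$, so $\sigma^{2}\ge 1/b$ by
Cauchy--Schwarz. \qed

\medskip
The variance printed in \cite[theorem 5]{rodriguez00} lacks the
covariance term. For $\kappa(t)=2(1-t)$, $b=1$ and uniform $\omega$ it
gives $5/3$, whereas $\sigma^{2}=7/3$. This has no effect on the best
metric.

The limit of (\ref{eq:mse}) is now
$f^{2}(z)\sigma^{2}/a+Ca^{4/p}\Delta^{2}$. For $C>0$ its infimum over
$a$ is a positive multiple of $|\Delta|^{2p/(p+4)}$. The euclidean ball
has $\Delta=\beta\,\mathrm{tr}\,H/(p+2)$. For definite $H$, the ratio of
the euclidean error to the optimal error is therefore
\[
  \left(\frac{|\mathrm{tr}\,H|}{p\,|\det H|^{1/p}}\right)^{\frac{2p}{p+4}},
\]
in agreement with \cite[section 6]{rodriguez00}.

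\section{Conclusions}

A double smoother sees the data only through the volumes of the balls
that reach the neighbors of $z$. Replacing those volumes by their
probabilities removes both the density and the norm, and changes the
scaled error asymptotically by a multiple of $\Delta$. The best unit
ball is then the one on which the Hessian form has the smallest average
in absolute value. At a saddle that average can be made zero. Where the
Hessian is definite, the best ball is the Hessian ellipsoid, and no
other norm does better.

\end{document}
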